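\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\FGW}{\mathrm{FGW}}

\title{A Characterization of the Penalties That Make\\ Feature-Selected Fused Gromov--Wasserstein a Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

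\begin{document}
\maketitle

\begin{abstract}
The feature-selected Fused Gromov--Wasserstein (fsFGW) distance compares attributed graphs by optimizing over a transport plan and a vector of penalized feature suppression weights. Its metric properties are known for two penalties, Lasso and Ridge, and for cost exponents $q>1$ only up to a factor $2^{q-1}$ in the triangle inequality.
We give a necessary and sufficient condition for the $q$th root of fsFGW to be a metric. It applies to every $q\ge1$, every penalty and every constraint set, with no assumption of convexity or separability. The condition holds for Lasso, Ridge and group Lasso, and for $\|\w\|_p^\gamma$ exactly when $\gamma\le pq$; we also find the optimal constants beyond this threshold.
When the triangle inequality fails, the largest pseudometric below the root of fsFGW is the root of another fsFGW distance, whose penalty we identify. No polytope of weights yields a metric unless its optimal weights can be fixed in advance. For $q>1$, however, a curved simplex yields a geodesic metric with sparse, scale-invariant weights in closed form.
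\end{abstract}

\section{Introduction}

The Gromov--Wasserstein (GW) distance~\cite{memoli} uses optimal transport~\cite{villani} to compare metric measure spaces, and the Fused Gromov--Wasserstein (FGW) distance~\cite{vayer} adds a cost for mismatched node features. Lee, Yu, Li and Clark~\cite{lee} recently proposed feature-selected FGW (fsFGW), in which each feature can be suppressed at a price. Their Theorem~4 shows that fsFGW with a Lasso or Ridge penalty is a metric for the cost exponent $q=1$, and that it obeys the triangle inequality up to a factor $2^{q-1}$ for $q>1$. They also observe that the metric axioms can fail for simplex-constrained weights.

This leaves three questions. Is there an exact triangle inequality at $q=2$, the exponent used in practice? Which other penalties are safe, especially those that couple features? And can the simplex constraint be repaired? For FGW without selection, Bauer et al.~\cite[Corollary~4.3]{bauer} and Zhang et al.~\cite{zhang} obtained an exact triangle inequality by taking a root. Those results use a fixed ground cost, whereas each side of an fsFGW triangle chooses its own. The general costs of G\'omez et al.~\cite{gomez} are treated under a hypothesis of compatibility with gluing, which is the property to be decided here.

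We answer the three questions with two groups of results.

\textbf{(1) A characterization of metric penalties} (Theorems~\ref{thm:weighted}, \ref{thm:metric} and~\ref{thm:sharp}). For an arbitrary penalty, we determine every weighted triangle inequality that fsFGW satisfies. In particular, we obtain a necessary and sufficient condition for its $q$th root to be a metric. Table~\ref{tab:summary} lists some consequences.

\textbf{(2) An optimal repair} (Theorems~\ref{thm:constraint}--\ref{thm:envelope}). We classify the constraint sets that give a metric, and we compute the largest pseudometric below the root of any fsFGW distance. Applied to a damped simplex, this construction produces the \emph{odds simplex}, which gives a geodesic metric.

Section~\ref{sec:background} sets up the problem and Section~\ref{sec:general} introduces the quantities in the criterion. Section~\ref{sec:theory} states the results, and Section~\ref{sec:alg} gives the weight update for the odds simplex.

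\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
\toprule
Penalty or constraint & Result of \cite{lee} & The $q$th root is a metric \\
\midrule
Lasso, Ridge & factor $2^{q-1}$ & for all $q\ge1$\\
Group Lasso, any monotone norm & -- & for all $q\ge1$\\
$\lambda\|\w\|_p^\gamma$ & -- & iff $q\ge\gamma/p$\\
Positive monotone price $f(S)$ to remove $S$ & -- & iff $f^{1/q}$ is subadditive\\
Polytope with no greatest element & simplex may fail & never\\
Odds simplex & -- & for all $q>1$\\
\bottomrule
\end{tabular}
\caption{Special cases of Theorem~\ref{thm:metric} for $d\ge2$ features.}
\label{tab:summary}
\end{table}

\section{Background and Motivation: Feature-Selected FGW (fsFGW)}
\label{sec:background}
We recall the fsFGW distance, allowing a general penalty, and show by example that its metric behavior depends on that penalty.

\subsection{The fsFGW Distance}
Fix $d\ge1$, $q\in[1,\infty)$ and $\alpha\in(0,1)$. An \emph{object} $\X$ consists of finitely many nodes, a metric $\mathbf C^X$ on them, a probability vector $\mu$ with positive entries, and features $x_i\in\R^d$. Two objects are identified if a bijection of their nodes preserves all these data. For a coupling $\T\in U(\mu,\nu)$ between $\X$ and $\Y$, let
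\[
\GW(\T)=\sum_{i,i',j,j'}|C^X_{ii'}-C^Y_{jj'}|^q\,T_{ij}T_{i'j'},
\qquad
s_r(\T)=\sum_{i,j}T_{ij}|x_{ir}-y_{jr}|^q .
\]
The transport cost under suppression weights $\w\in[0,1]^d$ is
\[
L(\T,\w)=(1-\alpha)\sum_{r=1}^d(1-w_r)s_r(\T)+\alpha\,\GW(\T).
\]
We write $\FGW^\star=\min_\T L(\T,\zero)$ and $\GW^\star=\min_\T\GW(\T)$.

A \emph{penalty} is any function $P:[0,1]^d\to[0,\infty]$ with $\inf P=0$. This normalization is needed for an object to be at distance zero from itself. The fsFGW distance is
\begin{equation}
\label{eq:fsfgw}
D_P(\X,\Y)=\inf_{\T\in U(\mu,\nu),\ \w\in[0,1]^d}\ L(\T,\w)+P(\w).
\end{equation}
A constraint set $\W$ is encoded by the penalty $\iota_\W$, equal to $0$ on $\W$ and $\infty$ elsewhere, and we then write $D_\W$. The four modes of \cite{lee} are Lasso, $P=\lambda\|\w\|_1$; Ridge, $P=\frac\lambda2\|\w\|_2^2$; the probability simplex $\W=\Delta^{d-1}$; and the groupwise simplex. After a rescaling of the features, the last of these is the convex hull of the indicator vectors of a partition of $\{1,\dots,d\}$.

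Inequalities and powers of vectors are taken coordinatewise. We write $\w\vee\w'$ for the coordinatewise maximum and $\one_S$ for the indicator vector of $S$. A \emph{relaxed triangle inequality} with factor $K$ is the statement that $D_P(\X,\Z)\le K(D_P(\X,\Y)+D_P(\Y,\Z))$ for all objects.

\subsection{Why the Triangle Inequality Depends on the Penalty}
Following the reduction used in \cite{lee} for Lasso and Ridge, we minimize over the weights first. Define the \emph{profile} of $P$ by
\[
g(\s)=\inf_{\w\in[0,1]^d}\ \langle\one-\w,\s\rangle+P(\w),\qquad \s\in\R_+^d .
\]
Then
\begin{equation}
\label{eq:reduced}
D_P(\X,\Y)=\inf_\T\ g\big((1-\alpha)\s(\T)\big)+\alpha\,\GW(\T).
\end{equation}
As an infimum of affine functions with slopes in $[0,1]^d$, the profile is concave and nondecreasing, and
\begin{equation}
\label{eq:profile}
g(\zero)=0,\qquad g(\s+\s')\le g(\s)+\|\s'\|_1,\qquad g(a\s)\le a\,g(\s)\quad(a\ge1).
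\end{equation}
Let $\mathcal N(\uu)$ be the one-node object with feature vector $(1-\alpha)^{-1/q}\uu$. These objects determine the profile, because
\begin{equation}
\label{eq:onenode}
D_P(\mathcal N(\uu),\mathcal N(\uu'))=g(|\uu-\uu'|^q).
\end{equation}

For Lasso and Ridge, $g$ is a sum of concave functions of one variable, so it is subadditive. This fact drives the proof in \cite{lee}. In several variables, concavity does not imply subadditivity.

\begin{lemma}[Two failures]
\label{lem:fail}
Let $d=2$. The simplex mode satisfies no relaxed triangle inequality. The convex penalty $(w_1+w_2)^2$ violates the triangle inequality at $q=1$.
\end{lemma}
To see this, use \eqref{eq:onenode} with $\uu=(0,0),(4,0),(4,4)$. The three distances are $0,0,4^q$ for the simplex and $1,1,4$ for the second penalty. The latter is the exclusive Lasso~\cite{zhou}, and we will see that it gives a metric exactly when $q\ge2$.

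\section{fsFGW with General Suppression Penalties}
\label{sec:general}
The criterion has two ingredients. The first is the part of the penalty that affects the distance. The second is a rule that combines the weights on two sides of a triangle into weights for the third.

\subsection{The Effective Penalty}
Define
\begin{equation}
\label{eq:effective}
\bar P(\w)=\sup_{\s\in\R_+^d}\ g(\s)-\langle\one-\w,\s\rangle .
\end{equation}
This is the convex conjugacy that links concave transport objectives with regularized ground costs~\cite{paty,sebbouh}. Below, lsc means lower semicontinuous.

\begin{lemma}[Effective penalty]
\label{lem:effective}
Let $P$ be a penalty.
\begin{enumerate}
\item[(i)] $\bar P$ is the largest convex, lsc, nondecreasing function below $P$. It is a penalty with the same profile as $P$, so $D_{\bar P}=D_P$.
\item[(ii)] $\bar P(\one_S)=\sup_{H>0}g(H\one_S)$. If $P$ is lsc, this equals $\min\{P(\w):\w\ge\one_S\}$.
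\end{enumerate}
\end{lemma}
Thus $\bar P=P$ for Lasso, Ridge, group Lasso and exclusive Lasso.

\subsection{Composition of Suppression Weights}
For $A_1,\dots,A_N\ge0$, let
\begin{equation}
\label{eq:parallel}
[A_1:\dots:A_N]=\min_{\theta\in\Delta^{N-1}}\sum_{k=1}^NA_k\theta_k^q .
\end{equation}
This is nondecreasing and positively homogeneous in $(A_k)$. It equals $\min_kA_k$ when $q=1$. When $q>1$, H\"older's inequality shows that it equals $\big(\sum_kA_k^{-1/(q-1)}\big)^{1-q}$, read as $0$ if some $A_k=0$.

\textbf{Composition.} For $a,b>0$, define $\w\oplus_{a,b}\w'\in[0,1]^d$ by
\[
1-(\w\oplus_{a,b}\w')_r=\min\big\{1,\ [\,a(1-w_r):b(1-w'_r)\,]\big\}.
\]

\textbf{Means.} Throughout, $\bt=(t_1,\dots,t_N)$ has positive entries that sum to one. Define $M_\bt(\w^1,\dots,\w^N)$ by
\begin{equation}
\label{eq:mean}
1-M_\bt(\w^1,\dots,\w^N)_r=[\,t_1^{1-q}(1-w^1_r):\dots:t_N^{1-q}(1-w_r^N)\,],
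\end{equation}
and write $M_t$ for $M_{(t,1-t)}$. Since $[t_1^{1-q}:\dots:t_N^{1-q}]=1$, the mean lies in $[0,1]^d$, and $M_t$ is the composition with $a=t^{1-q}$ and $b=(1-t)^{1-q}$. Monotonicity and homogeneity of \eqref{eq:parallel} give
\begin{equation}
\label{eq:belowjoin}
M_\bt(\w^1,\dots,\w^N)\le\w^1\vee\dots\vee\w^N,
\qquad
\w\oplus_{a,b}\w'\le\w\vee\w'\quad\text{if }[a:b]\ge1 .
\end{equation}

\textbf{Summary.} At $q=1$, the mean is the coordinatewise maximum. At $q>1$, it is an ordinary average after a change of coordinates:
\begin{equation}
\label{eq:odds}
\omega(w)=(1-w)^{-1/(q-1)}-1\in[0,\infty],
\qquad
\omega\big(M_\bt(\w^1,\dots,\w^N)\big)=\sum_kt_k\,\omega(\w^k).
\end{equation}
We call $\omega(w)$ the \emph{odds} of $w$, since it equals $w/(1-w)$ at $q=2$.

\section{Metric Properties of the fsFGW Distance}
\label{sec:theory}
The proofs for this section are in Appendix~\ref{app:proofs}, which also extends Theorems~\ref{thm:weighted} and~\ref{thm:metric} to general metric measure spaces. We begin with the weighted triangle inequalities. The case $a=b$ describes the optimal relaxation factor of every penalty.

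\begin{theorem}[Weighted triangle inequality]
\label{thm:weighted}
Let $P$ be a penalty and $a,b>0$. The inequality
\[
D_P(\X,\Z)\le a\,D_P(\X,\Y)+b\,D_P(\Y,\Z)
\]
holds for all objects if and only if $[a:b]\ge1$ and
\begin{equation}
\label{eq:weighted}
\bar P(\w\oplus_{a,b}\w')\le aP(\w)+bP(\w')\qquad\text{for all }\w,\w'\in[0,1]^d .
\end{equation}
\end{theorem}

For sufficiency, we glue the transport plans and compose the weights. For necessity, we choose an intermediate object at which the composition rule is tight in every coordinate, and then dualize. Optimizing over $a$ and $b$ leads to the main result.

\begin{theorem}[Metric]
\label{thm:metric}
Let $P$ be any penalty and $q\ge1$. Then $D_P$ is nonnegative, symmetric and zero on identical objects. Moreover:
\begin{itemize}
\item Identity of indiscernibles: It holds if and only if
\begin{equation}
\label{eq:identity}
\bar P(\e_r)>0\qquad\text{for }r=1,\dots,d .
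\end{equation}
In that case $c=\min_rg(\e_r)$ is positive and
\begin{equation}
\label{eq:bounds}
c\,\min\{\FGW^\star,1\}\le D_P\le\FGW^\star .
\end{equation}
\item Triangle inequality: It holds for $D_P^{1/q}$ if and only if
\begin{equation}
\label{eq:criterion}
\bar P\big(M_t(\w,\w')\big)\le\frac{P(\w)}{t^{q-1}}+\frac{P(\w')}{(1-t)^{q-1}}
\qquad\text{for all }\w,\w'\in[0,1]^d,\ t\in(0,1).
\end{equation}
\item Other powers: $D_P^\beta$ violates the triangle inequality for every $\beta>1/q$. If \eqref{eq:identity} holds and $P(\one)<\infty$, then $D_P^\beta$ is a metric for some $\beta>0$.
\end{itemize}
\end{theorem}

Thus $D_P^{1/q}$ is a metric exactly when \eqref{eq:identity} and \eqref{eq:criterion} hold. By Lemma~\ref{lem:effective}, one may replace $P$ by $\bar P$ on the right of \eqref{eq:criterion}. At $q=1$, the criterion then reads $\bar P(\w\vee\w')\le\bar P(\w)+\bar P(\w')$. At $q>1$, it says that $\bar P$, as a function of the odds, is $h$-convex in the sense of Varo\v sanec~\cite{varosanec} with $h(t)=t^{1-q}$. For $q=2$ this is the Godunova--Levin inequality. The criterion is easy to check for many penalties.

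\begin{corollary}[Metric penalties]
\label{cor:examples}
Let $q\ge1$.
\begin{enumerate}
\item[(i)] $D_P^{1/q}$ is a metric if $P(\w)=\sum_r\phi_r(w_r)$, where each $\phi_r\ge0$ is lsc and $\phi_r(0)=0<\phi_r(1)$. The same holds if $P(\w)=\|\w\|^\gamma$, where $0<\gamma\le q$ and the norm is nondecreasing on $\R^d_+$, and for finite sums of these penalties.
\item[(ii)] Let $f$ be a nondecreasing real set function with $f(\emptyset)=0$. Put $P(\one_S)=f(S)$, and $P=\infty$ outside $\{0,1\}^d$. Then $D_P^{1/q}$ is a metric if and only if $f$ is positive on singletons and $f(S\cup S')^{1/q}\le f(S)^{1/q}+f(S')^{1/q}$ for all $S,S'$.
\end{enumerate}
\end{corollary}

Part (i) includes Lasso and Ridge. It implies the inequality of \cite{lee} because $(x+y)^q\le2^{q-1}(x^q+y^q)$. Next we compute the optimal constants for a family that contains both penalties and also crosses the boundary of \eqref{eq:criterion}.

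\begin{theorem}[Sharp constants]
\label{thm:sharp}
Let $d\ge2$ and $P(\w)=\lambda\|\w\|_p^\gamma$ with $\lambda,p,\gamma\in(0,\infty)$. Put $m=\max\{q,\gamma/p\}$.
\begin{enumerate}
\item[(i)] For $\beta>0$, $D_P^\beta$ is a metric if and only if $\beta\le1/m$.
\item[(ii)] The least factor in a relaxed triangle inequality for $D_P$ is $2^{m-1}$.
\item[(iii)] The least $\Lambda$ for which some metric $\rho$ satisfies $\rho\le D_P^{1/q}\le\Lambda\rho$ is $d^{\,m/q-1}$.
\end{enumerate}
\end{theorem}

We now turn to constraint sets. Their optimal weights are unchanged when all feature scores are multiplied by one positive number, so there is no threshold $\lambda$ to match to the scale of the data. Write
\[
\W^{\downarrow}=\{\w\in[0,1]^d:\ \w\le\w'\text{ for some }\w'\in\operatorname{conv}\W\}.
\]

\begin{theorem}[Constraint sets]
\label{thm:constraint}
Let $\W\subseteq[0,1]^d$ be nonempty and compact.
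\begin{enumerate}
\item[(i)] $D_\W$ satisfies the identity of indiscernibles if and only if $\W\subseteq[0,1)^d$.
\item[(ii)] Let $q>1$ and $\W\subseteq[0,1)^d$. Then $D_\W^{1/q}$ is a metric if and only if $\omega(\W^\downarrow)$ is convex. Convexity of $\omega(\W)$ is sufficient.
\item[(iii)] Suppose that $q=1$ or that $\operatorname{conv}\W$ is a polytope. Then $D_\W^{1/q}$ satisfies the triangle inequality if and only if $\W$ has a greatest element.
\end{enumerate}
\end{theorem}

A greatest element is optimal for every pair of objects, so it performs no selection. A metric constraint set that adapts to the data therefore needs $q>1$ and cannot be a polytope. Constraint sets are also the only penalties that give shortest paths. Recall that a metric $\rho$ is \emph{geodesic} if any $\X,\Y$ are joined by a path $(\Z_\tau)_{\tau\in[0,1]}$ with $\rho(\Z_\tau,\Z_{\tau'})=|\tau-\tau'|\rho(\X,\Y)$.

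\begin{theorem}[Geodesics]
\label{thm:geodesic}
Suppose that $D_P^{1/q}$ is a metric. It is geodesic if and only if $D_P=D_\W$ for some compact set $\W$.
\end{theorem}

In particular, the Lasso and Ridge metrics are not geodesic, since their profiles are not homogeneous. Finally, we repair penalties that violate \eqref{eq:criterion}. Define
\begin{equation}
\label{eq:sharpP}
P^\sharp(\w)=\inf\Big\{\sum_{k=1}^Nt_k^{1-q}P(\w^k)\ :\ N\ge1,\ M_\bt(\w^1,\dots,\w^N)=\w\Big\}.
\end{equation}
The choice $N=1$ gives $P^\sharp\le P$, so $P^\sharp$ is a penalty.

\begin{theorem}[Metric envelope]
\label{thm:envelope}
For every penalty $P$, the largest pseudometric bounded above by $D_P^{1/q}$ is $D_{P^\sharp}^{1/q}$.
\end{theorem}

We call this pseudometric the \emph{envelope} of $D_P$. For $q>1$ and a budget $B>0$, define the \emph{odds simplex}
\[
\mathcal O_B=\Big\{\w\in[0,1)^d:\ \sum_{r=1}^d\omega(w_r)=B\Big\}.
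\]

\begin{corollary}[Repairing the simplex]
\label{cor:simplex}
The simplex and groupwise simplex modes both have envelope $(\alpha\,\GW^\star)^{1/q}$. For $q>1$ and $\eta\in(0,1)$, the damped simplex $\eta\Delta^{d-1}$ has envelope $D_{\mathcal O_B}^{1/q}$ with $B=\omega(\eta)$. This is a geodesic metric, and
\[
(1+B)^{1-q}\,\FGW^\star\le D_{\mathcal O_B}\le\FGW^\star .
\]
\end{corollary}

Every pseudometric below the original simplex mode thus ignores the features, while any amount of damping restores a metric.

For $q=2$ and one-node objects, constraint sets lead to known norms. In that case Theorem~\ref{thm:constraint}(ii) is essentially the description of subquadratic norms by Bach et al.~\cite[Section~1.4.2]{bach}, and the envelope is the infimal convolution studied by McDonald, Pontil and Stamos~\cite{mcdonald}. The odds simplex then gives a box-norm~\cite{jacob,mcdonald}.

\section{Alternating Minimization with the Odds Simplex}
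\label{sec:alg}
The odds simplex fits into the alternating scheme of \cite{lee}. Only the weight update changes.

\textbf{Transport update.} With $\w$ held fixed, one solves an FGW problem in which feature $r$ has weight $1-w_r$.

\textbf{Weight update.} With $\T$ held fixed, one minimizes $\langle\one-\w,\s(\T)\rangle$ over $\mathcal O_B$. The solution is a thresholding rule, which at $q=2$ is the box-norm computation of \cite{mcdonald}.

\begin{lemma}[Weight update]
\label{lem:update}
Let $q>1$, and let $\s\in\R_+^d\setminus\{\zero\}$ have sorted entries $s_{(1)}\ge\dots\ge s_{(d)}$. The unique minimizer of $\langle\one-\w,\s\rangle$ over $\mathcal O_B$ is
\[
w_r^\star=\begin{cases}1-(\zeta/s_r)^{1-1/q},& s_r>\zeta,\\ 0,& s_r\le\zeta,\end{cases}
\qquad\text{where}\quad
\zeta^{1/q}=\max_{1\le k\le d}\frac{s_{(1)}^{1/q}+\dots+s_{(k)}^{1/q}}{B+k}.
\]
\end{lemma}

The update takes $O(d\log d)$ operations. Features below the threshold are fully retained, and the others are suppressed continuously.

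\textbf{Comparison with quantile calibration.} In \cite{lee}, $\lambda$ can be adapted to each pair of objects through a quantile of the initial scores. This lies outside their metric theorem, which fixes $\lambda$, and it can destroy every relaxed triangle inequality. Indeed, suppose the chosen quantile of $(1,0,\dots,0)$ is zero. Changing one feature at a time then joins $\mathcal N(\zero)$ to $\mathcal N(\one)$ by steps of distance zero, although the endpoints are at positive distance. The threshold $\zeta$ also adapts to each pair, and it preserves the metric axioms.

\section{Discussion and Conclusions}
Whether the root of fsFGW is a metric is decided by two conditions on the penalty. Removing a feature entirely must have a positive effective price, and the effective price of a mean of two weight vectors must obey \eqref{eq:criterion}. These conditions cover the four existing modes along with structured and nonconvex penalties. They also lead to a constrained mode that both selects features and defines a metric.

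\textbf{Limitations} The results concern the global minimum in \eqref{eq:fsfgw}. Values returned by a local solver need not satisfy the triangle inequality. The necessity statements range over all objects, so a penalty that fails the criterion may still give a metric on a particular dataset. For a complicated penalty, $\bar P$ and $P^\sharp$ may be hard to evaluate. We report no experiments, and the empirical performance of the odds simplex remains to be tested.

\appendix
\section{Additional Details for Metric Properties of the fsFGW Distance}
\label{app:proofs}

We repeatedly use the following form of H\"older's inequality. For $m\ge1$ and $E_1,\dots,E_N\ge0$,
\begin{equation}
\label{eq:holder}
\Big(\sum_kE_k^{1/m}\Big)^m=\inf_\bt\sum_kt_k^{1-m}E_k .
\end{equation}
The infimum is approached by taking $t_k$ proportional to $(E_k+\varepsilon)^{1/m}$ and letting $\varepsilon\to0$.

\subsection{Gluing, Interpolation and Test Objects}
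\label{app:tools}

\textbf{Gluing.} The next lemma is a weighted form of the usual gluing argument~\cite{memoli,vayer}.

\begin{lemma}[Gluing]
\label{lem:glue}
Let $\T_k$ couple $\X_{k-1}$ and $\X_k$ for $k=1,\dots,N$. There is a coupling $\T$ of $\X_0$ and $\X_N$ such that, for every $E\in\{s_1,\dots,s_d,\GW\}$ and all $A_1,\dots,A_N\ge0$,
\[
[A_1:\dots:A_N]\,E(\T)\le\sum_kA_kE(\T_k).
\]
\end{lemma}
\begin{proof}
Let $(I_0,\dots,I_N)$ be a Markov chain in which $(I_{k-1},I_k)$ has law $\T_k$, and let $\T$ be the law of $(I_0,I_N)$. Put $u_k=E(\T_k)^{1/q}$. Minkowski's inequality gives $E(\T)^{1/q}\le\sum_ku_k$. For $E=s_r$, apply it to the increments of feature $r$ along the chain. For $E=\GW$, apply it to the increments of $C^{X_k}_{I_kI'_k}$, where $I'$ is an independent copy of the chain. Finally, \eqref{eq:parallel} gives $[A_1:\dots:A_N](\sum_ku_k)^q\le\sum_kA_ku_k^q$.
\end{proof}

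\textbf{Interpolation.} We adapt the interpolation of Sturm~\cite{sturm} so that each feature moves at its own speed. Fix a coupling $\T$ of $\X$ and $\Y$. For $\tau\in(0,1)$ and $\sigma\in[0,1]^d$, let $\Z(\tau,\sigma)$ have as nodes the pairs $(i,j)$ with $T_{ij}>0$. Its masses, distances and features are
\[
T_{ij},\qquad(1-\tau)C^X_{ii'}+\tau C^Y_{jj'},\qquad(1-\sigma_r)x_{ir}+\sigma_ry_{jr}.
\]
The distances form a metric because $0<\tau<1$. Also set $\Z(0,\zero)=\X$ and $\Z(1,\one)=\Y$. A draw of $(i,j)$ from $\T$ specifies a node in each of these objects. It therefore induces a coupling $\T'$ of $\Z(\tau,\sigma)$ and $\Z(\tau',\sigma')$, for which
\begin{equation}
\label{eq:interp}
\GW(\T')=|\tau-\tau'|^q\,\GW(\T),\qquad s_r(\T')=|\sigma_r-\sigma_r'|^q\,s_r(\T).
\end{equation}

\textbf{Two-node objects.} Let $\mathcal E(\ell)$ have two nodes of mass $1/2$ at distance $\ell>0$, with all features zero. Its distance matrix has $L^q(\mu\otimes\mu)$ norm $2^{-1/q}\ell$. By Minkowski's inequality, every coupling of $\mathcal E(\ell)$ and $\mathcal E(\ell')$ has $\GW(\T)\ge|\ell-\ell'|^q/2$, and a bijection attains this value. Hence, for every penalty,
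\begin{equation}
\label{eq:twonode}
D_P(\mathcal E(\ell),\mathcal E(\ell'))=\tfrac\alpha2|\ell-\ell'|^q .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:effective}: The Effective Penalty}

\textbf{Part (i).} The function $\bar P$ is a supremum of nondecreasing affine functions, so it is convex, lsc and nondecreasing. Taking $\s=\zero$ gives $\bar P\ge0$, and the definition of $g$ gives $\bar P\le P$. The profile of $\bar P$ is therefore at most $g$. It is at least $g$ by \eqref{eq:effective}. Now \eqref{eq:reduced} gives $D_{\bar P}=D_P$.

Let $Q:[0,1]^d\to(-\infty,\infty]$ be convex, lsc and nondecreasing, with $Q\le P$. Define $\psi(\mathbf v)=Q((\one-\mathbf v)\vee\zero)$ on $\R_+^d$, and $\psi=\infty$ elsewhere. This function is proper, convex and lsc, so it is the supremum of its affine minorants~\cite[Theorem~12.1]{rockafellar}. Let $z-\langle\mathbf v,\s\rangle$ be such a minorant. Since $\psi$ is nonincreasing on $\R^d_+$ and finite somewhere, $\s\ge\zero$. Evaluating at $\mathbf v=\one-\w$ gives $z\le\langle\one-\w,\s\rangle+P(\w)$ for all $\w$, so $z\le g(\s)$. The value of the minorant at $\one-\w$ is thus at most $\bar P(\w)$, and $Q\le\bar P$ follows.

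\textbf{Part (ii).} By \eqref{eq:profile} and monotonicity, $g(\s)-\sum_{r\notin S}s_r\le g(\|\s\|_\infty\one_S)$. So at $\w=\one_S$ the supremum in \eqref{eq:effective} can be restricted to $\s=H\one_S$.

Suppose that $P$ is lsc. Part (i) gives $\bar P(\one_S)\le\min\{P(\w):\w\ge\one_S\}$. For the converse, we may assume that $V=\bar P(\one_S)$ is finite. A minimizer $\w^H$ in the definition of $g(H\one_S)$ satisfies $P(\w^H)\le V$ and $\sum_{r\in S}(1-w^H_r)\le V/H$. Any limit point $\w$ as $H\to\infty$ has $\w\ge\one_S$ and $P(\w)\le V$. \qed

\subsection{Proof of Theorem~\ref{thm:weighted}: Weighted Triangle Inequality}

\textbf{Sufficiency.} Take any $(\T_1,\w)$ for the pair $(\X,\Y)$ and any $(\T_2,\w')$ for $(\Y,\Z)$. Let $\T$ be given by Lemma~\ref{lem:glue}, and put $\w''=\w\oplus_{a,b}\w'$. We have $1-w''_r\le[a(1-w_r):b(1-w'_r)]$ and $1\le[a:b]$. The lemma therefore gives
\begin{align*}
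(1-w_r'')s_r(\T)&\le a(1-w_r)s_r(\T_1)+b(1-w'_r)s_r(\T_2),\\
\GW(\T)&\le a\,\GW(\T_1)+b\,\GW(\T_2).
\end{align*}
Using $D_P=D_{\bar P}$ and \eqref{eq:weighted}, we obtain
\[
D_P(\X,\Z)\le L(\T,\w'')+\bar P(\w'')\le a\big(L(\T_1,\w)+P(\w)\big)+b\big(L(\T_2,\w')+P(\w')\big).
\]
Take the infimum over $(\T_1,\w)$ and $(\T_2,\w')$.

\textbf{Necessity.} Assume that the inequality holds for all objects.

\textit{Step 1: Test the structure term.}
For $\theta\in[0,1]$, apply the inequality to $\mathcal E(1),\mathcal E(1+\theta),\mathcal E(2)$. By \eqref{eq:twonode}, $1\le a\theta^q+b(1-\theta)^q$. Hence $[a:b]\ge1$.

\textit{Step 2: Choose the intermediate features.}
Fix $\w,\w'$. For each $r$, choose $\theta_r\in[0,1]$ such that
\[
h_r:=[a(1-w_r):b(1-w_r')]=a(1-w_r)\theta_r^q+b(1-w'_r)(1-\theta_r)^q .
\]
Given $\s\in\R_+^d$, apply the inequality to $\mathcal N(\zero)$, $\mathcal N((\theta_rs_r^{1/q})_r)$ and $\mathcal N(\s^{1/q})$. By \eqref{eq:onenode} and the definition of $g$,
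\begin{equation}
\label{eq:test}
g(\s)\le a\,g\big((\theta_r^qs_r)_r\big)+b\,g\big(((1-\theta_r)^qs_r)_r\big)\le\sum_rh_rs_r+aP(\w)+bP(\w').
\end{equation}

\textit{Step 3: Truncate and dualize.}
Let $\tilde\s$ agree with $\s$ where $h_r\le1$ and vanish elsewhere. Use \eqref{eq:profile}, and then \eqref{eq:test} at $\tilde\s$:
\[
g(\s)\le g(\tilde\s)+\sum_{r:\,h_r>1}s_r\le\sum_r\min\{1,h_r\}\,s_r+aP(\w)+bP(\w').
\]
The last sum is $\langle\one-(\w\oplus_{a,b}\w'),\s\rangle$. Subtracting it and taking the supremum over $\s$ gives \eqref{eq:weighted}. \qed

\subsection{Proof of Theorem~\ref{thm:metric}: Metric Properties}

Nonnegativity and symmetry are clear from \eqref{eq:fsfgw}. Since $g(\s)\le\|\s\|_1$, we have $D_P\le\FGW^\star$, so $D_P$ vanishes on identical objects.

\textbf{Identity of indiscernibles.}
If $\bar P(\e_r)=0$, then $g(\e_r)=0$ by Lemma~\ref{lem:effective}(ii). The distinct objects $\mathcal N(\zero)$ and $\mathcal N(\e_r)$ are then at distance zero.

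Conversely, assume \eqref{eq:identity}. Since $g(H\e_r)\le\max\{1,H\}g(\e_r)$, the same lemma gives $g(\e_r)>0$. Thus $0<c\le1$. By concavity, $g\ge c$ on $\Delta^{d-1}$. Concavity along rays and monotonicity then give
\begin{equation}
\label{eq:glower}
g(\s)\ge c\min\{\|\s\|_1,1\}.
\end{equation}
For every $\T$, the objective in \eqref{eq:reduced} is therefore at least $c\min\{L(\T,\zero),1\}$. This proves \eqref{eq:bounds}.

If $D_P(\X,\Y)=0$, it follows that some coupling has $L(\T,\zero)=0$. Any two pairs $(i,j),(i',j')$ in its support satisfy $C^X_{ii'}=C^Y_{jj'}$ and $x_i=y_j$. In particular, $i=i'$ if and only if $j=j'$. The support is thus the graph of a bijection that preserves masses, distances and features.

\textbf{Triangle inequality.}
By \eqref{eq:holder}, $D_P^{1/q}$ satisfies the triangle inequality if and only if the weighted inequality holds with $a=t^{1-q}$ and $b=(1-t)^{1-q}$ for every $t\in(0,1)$. For these values, $[a:b]=1$ and $\w\oplus_{a,b}\w'=M_t(\w,\w')$. Theorem~\ref{thm:weighted} gives \eqref{eq:criterion}.

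\textbf{Other powers.}
The triangle inequality for $D_P^\beta$ on $\mathcal E(1),\mathcal E(2),\mathcal E(3)$ reads $2^{q\beta}\le2$. It fails when $\beta>1/q$.

Now assume \eqref{eq:identity} and $P(\one)<\infty$, and put $\Gamma=\max\{1,P(\one)\}/c\ge1$. We have $0\le g\le P(\one)$. So \eqref{eq:profile} and \eqref{eq:glower} give
\[
g(\s+\s')-g(\s)\le\min\{\|\s'\|_1,P(\one)\}\le\Gamma g(\s').
\]
Let $a=t^{1-q}$ and $b=(1-t)^{1-q}$, both of which are at least $1$. Then $g(a\s+b\s')\le a\,g(\s)+\Gamma b\,g(\s')$. Lemma~\ref{lem:glue} gives $E(\T)\le aE(\T_1)+bE(\T_2)$ for the feature scores and for $\GW$. By \eqref{eq:reduced},
\[
D_P(\X,\Z)\le a\,D_P(\X,\Y)+\Gamma b\,D_P(\Y,\Z).
\]
Write $\rho_1=D_P(\X,\Y)^{1/q}$, $\rho_2=D_P(\Y,\Z)^{1/q}$ and $\kappa=\Gamma^{1/q}\ge1$. By symmetry, we may assume $\rho_2\le\rho_1$. Optimizing over $t$ and using the convexity of $x\mapsto x^\kappa$, we get
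\[
D_P(\X,\Z)^{1/q}\le\rho_1+\kappa\rho_2\le\rho_1+\kappa\rho_1^{1-1/\kappa}\rho_2^{1/\kappa}\le\big(\rho_1^{1/\kappa}+\rho_2^{1/\kappa}\big)^\kappa .
\]
Hence $D_P^{1/(q\kappa)}$ is a metric. \qed

\subsection{Continuous Formulation for Metric Measure Spaces}
Allow an object to be a complete separable metric space with a Borel probability measure $\mu$, where the metric lies in $L^q(\mu\otimes\mu)$ and each feature lies in $L^q(\mu)$. Define $D_P$ and $\FGW^\star$ with integrals in place of sums, and identify objects with $\FGW^\star=0$.

Theorems~\ref{thm:weighted} and~\ref{thm:metric} hold unchanged in this setting. The Markov chain in Lemma~\ref{lem:glue} exists by disintegration~\cite[Chapter~1]{villani}. The sufficiency arguments and \eqref{eq:bounds} were proved for arbitrary couplings, so they need no minimizers. The necessity arguments use only objects with one or two nodes.

\subsection{Proof of Corollary~\ref{cor:examples}: Metric Penalties}
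Consider the condition
\begin{equation}
\label{eq:join}
P(\w\vee\w')^{1/q}\le P(\w)^{1/q}+P(\w')^{1/q}\qquad\text{for all }\w,\w'.
\end{equation}
By \eqref{eq:belowjoin} and Lemma~\ref{lem:effective}(i), $\bar P(M_t(\w,\w'))\le P(\w\vee\w')$. Together with \eqref{eq:holder}, this shows that \eqref{eq:join} implies \eqref{eq:criterion}.

\textbf{Part (i).} Separable penalties satisfy \eqref{eq:join} because $\max\{w_r,w'_r\}$ is one of $w_r,w'_r$, and $x\mapsto x^{1/q}$ is subadditive. Powers of norms satisfy it because $\|\w\vee\w'\|\le\|\w\|+\|\w'\|$ and $\gamma/q\le1$. Minkowski's inequality shows that \eqref{eq:join} is preserved by sums. All these penalties are lsc, and they are positive whenever some $w_r=1$. So Lemma~\ref{lem:effective}(ii) gives \eqref{eq:identity}.

\textbf{Part (ii).} Lemma~\ref{lem:effective}(ii) gives $\bar P(\one_S)=f(S)$, so \eqref{eq:identity} is positivity on singletons. Condition \eqref{eq:criterion} is vacuous unless both vectors are binary, and $M_t(\one_S,\one_{S'})=\one_{S\cup S'}$ for every $t$. By \eqref{eq:holder}, it is equivalent to the stated inequality for $f$. \qed

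\subsection{Proof of Theorem~\ref{thm:sharp}: Sharp Constants}
Condition \eqref{eq:identity} holds by Lemma~\ref{lem:effective}(ii). Since $\|\w\vee\w'\|_p^p\le\|\w\|_p^p+\|\w'\|_p^p$ and $\gamma/(pm)\le1$,
\begin{equation}
\label{eq:joinm}
P(\w\vee\w')^{1/m}\le P(\w)^{1/m}+P(\w')^{1/m}.
\end{equation}

\textbf{Parts (i) and (ii).} Let $a=t^{1-m}$ and $b=(1-t)^{1-m}$. Since $m\ge q$, we have $[a:b]\ge1$. Condition \eqref{eq:weighted} follows from \eqref{eq:belowjoin}, \eqref{eq:joinm} and \eqref{eq:holder}. Theorem~\ref{thm:weighted} thus applies for every $t$. It follows that $D_P^{1/m}$ is a metric, and so is every smaller positive power. The choice $t=1/2$ gives the factor $2^{m-1}$.

Conversely, let $K$ be a valid factor. Theorem~\ref{thm:weighted} gives $2^{1-q}K=[K:K]\ge1$. Then $\e_1\oplus_{K,K}\e_2=\e_1+\e_2$, so \eqref{eq:weighted} and Lemma~\ref{lem:effective}(ii) give $\lambda2^{\gamma/p}\le2K\lambda$. These two bounds yield $K\ge2^{m-1}$. If $D_P^\beta$ is a metric, then $\beta\le1$ by Theorem~\ref{thm:metric}, so $K=2^{1/\beta-1}$ is a valid factor. Hence $\beta\le1/m$.

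\textbf{Part (iii), upper bound.} We use Theorem~\ref{thm:envelope}, which is proved independently below. Suppose $\w=M_\bt(\w^1,\dots,\w^N)$. For each coordinate $r$, pick an index $k$ that maximizes $w^k_r$. This gives a set $I$ of at most $d$ indices with $\w\le\bigvee_{k\in I}\w^k$. Monotonicity of $P$, \eqref{eq:joinm}, the power mean inequality and \eqref{eq:holder} give
\[
P(\w)\le\Big(\sum_{k\in I}P(\w^k)^{1/m}\Big)^m\le d^{\,m-q}\Big(\sum_{k\in I}P(\w^k)^{1/q}\Big)^q\le d^{\,m-q}\sum_{k=1}^Nt_k^{1-q}P(\w^k).
\]
So $P\le d^{\,m-q}P^\sharp$, and $D_{P^\sharp}\le D_P\le d^{\,m-q}D_{P^\sharp}$. The pseudometric $\rho=D_{P^\sharp}^{1/q}$ is therefore a metric with the required bounds.

\textbf{Part (iii), lower bound.} Let $\rho\le D_P^{1/q}\le\Lambda\rho$ for a metric $\rho$. Clearly $\Lambda\ge1$. For $k=0,\dots,d$, put $\X_k=\mathcal N(H(\e_1+\dots+\e_k))$. Suppressing feature $k$ shows that $D_P(\X_{k-1},\X_k)\le\lambda$, so $\rho(\X_0,\X_d)\le d\lambda^{1/q}$. By Lemma~\ref{lem:effective}(ii), $D_P(\X_0,\X_d)\to\lambda d^{\gamma/p}$ as $H\to\infty$. Hence $\Lambda\ge d^{\gamma/(pq)-1}$ as well. \qed

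\subsection{Proof of Theorem~\ref{thm:constraint}: Constraint Sets}
Let $P=\iota_\W$. The penalty $\iota_{\W^\downarrow}$ is convex, lsc and nondecreasing, and it has the same profile as $P$. The effective penalty depends only on the profile, so Lemma~\ref{lem:effective}(i) gives $\bar P=\iota_{\W^\downarrow}$.

\textbf{Part (i).} By Lemma~\ref{lem:effective}(ii), $\bar P(\e_r)>0$ if and only if no point of $\W$ has $w_r=1$.

\textbf{Part (ii).} Applied to $\bar P$, condition \eqref{eq:criterion} says that $\W^\downarrow$ is closed under every $M_t$. By \eqref{eq:odds}, this is convexity of $\omega(\W^\downarrow)$. Applied to $P$, the condition says that means of two points of $\W$ lie in $\W^\downarrow$. This holds if $\omega(\W)$ is convex.

\textbf{Part (iii).} If $\W$ has a greatest element, \eqref{eq:criterion} follows from \eqref{eq:belowjoin}. For the converse, assume the triangle inequality.

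\textit{Case 1: $q=1$.} The set $\W^\downarrow$ is closed under $\vee$. It therefore contains the vector $\w^*$ with $w_r^*=\max_{\w\in\W}w_r$. So some convex combination of points of $\W$, with positive coefficients, is at least $\w^*$. Each of these points is at most $\w^*$, so each equals $\w^*$.

\textit{Case 2: $q>1$ and $\operatorname{conv}\W$ is a polytope.} Its vertices $\w^1,\dots,\w^J$ lie in $\W$. We may assume that none of them is $\one$. On $(0,\infty)^d$, the functions $F_j(\uu)=\langle\one-\w^j,\uu^q\rangle^{1/q}$ are positive and smooth. Their minimum $F(\uu)=g(\uu^q)^{1/q}$ is positively homogeneous, and it is subadditive by \eqref{eq:onenode}. Hence $F$ is convex.

Let $\xi$ be a subgradient of $F$ at $\uu$, and suppose $F_j(\uu)=F(\uu)$. Since $F_j\ge F$, the supporting affine function also touches $F_j$ from below at $\uu$. So
\[
\xi_r=\partial_rF_j(\uu)=(1-w^j_r)\,u_r^{q-1}F(\uu)^{1-q}\qquad\text{for all }r .
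\]
This equation determines $\w^j$. The finitely many relatively closed sets $\{F=F_j\}$ are therefore disjoint, and they cover the connected set $(0,\infty)^d$. One of them must be the whole set. For that index $j$, we have $\langle\w^j-\w,\s\rangle\ge0$ for all $\w\in\W$ and $\s\in(0,\infty)^d$. Thus $\w^j$ is the greatest element of $\W$. \qed

\subsection{Proof of Theorem~\ref{thm:geodesic}: Geodesics}

\textbf{Sufficiency.} Let $(\T,\w)$ attain $D_\W(\X,\Y)$, and put $\Z_\tau=\Z(\tau,\tau\one)$ as in Appendix~\ref{app:tools}. Using the same weights $\w$ and \eqref{eq:interp}, we get $D_\W(\Z_\tau,\Z_{\tau'})\le|\tau-\tau'|^qD_\W(\X,\Y)$. For $\tau\le\tau'$, the triangle inequality along $\X,\Z_\tau,\Z_{\tau'},\Y$ forces equality.

\textbf{Necessity.}

\textit{Step 1: Identify the constraint set.}
Let $\W=\{\bar P=0\}$. This set is compact and contains $\zero$, and $D_P=D_{\bar P}\le D_\W$. By \eqref{eq:identity} and monotonicity, $\W\subseteq[0,1)^d$. By \eqref{eq:criterion} applied to $\bar P$, it is closed under every $M_t$. Theorem~\ref{thm:metric} then shows that $D_\W^{1/q}$ satisfies the triangle inequality.

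\textit{Step 2: Compare small distances.}
Fix $\varepsilon>0$. Let $V$ be the set of $\w\in[0,1]^d$ for which some $\mathbf z\in\W$ satisfies $1-z_r<(1+\varepsilon)(1-w_r)$ for all $r$. This set is relatively open and contains $\W$. On its compact complement, the lsc function $\bar P$ is bounded below by some $\delta>0$.

Suppose $D_P(\X,\Y)<\delta$. By compactness, $L+\bar P$ has a minimizer $(\T,\w)$, and necessarily $\w\in V$. For the corresponding $\mathbf z$,
\[
D_\W(\X,\Y)\le L(\T,\mathbf z)\le(1+\varepsilon)L(\T,\w)\le(1+\varepsilon)D_P(\X,\Y).
\]

\textit{Step 3: Sum along a geodesic.}
Given any $\X,\Y$, cut a geodesic between them into pieces whose endpoints have $D_P<\delta$. Steps 1 and 2 give $D_\W(\X,\Y)^{1/q}\le(1+\varepsilon)^{1/q}D_P(\X,\Y)^{1/q}$. Let $\varepsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:envelope}: Metric Envelope}
Define
\[
\rho(\X,\Y)=\inf\Big\{\sum_{k=1}^ND_P(\X_{k-1},\X_k)^{1/q}:\ N\ge1,\ \X_0=\X,\ \X_N=\Y\Big\}.
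\]
This is a pseudometric below $D_P^{1/q}$, and by the triangle inequality it dominates every other one. We show that $\rho^q=D_{P^\sharp}$.

\textit{Step 1: Collapse a chain into one plan.}
Fix a chain, couplings $\T_k$ and weights $\w^k$ for its links, and a vector $\bt$. Put $\w=M_\bt(\w^1,\dots,\w^N)$, and let $\T$ be given by Lemma~\ref{lem:glue}. Apply the lemma with $A_k=t_k^{1-q}(1-w^k_r)$ for $s_r$, and with $A_k=t_k^{1-q}$ for $\GW$. By \eqref{eq:mean} and \eqref{eq:sharpP},
\[
D_{P^\sharp}(\X,\Y)\le L(\T,\w)+P^\sharp(\w)\le\sum_kt_k^{1-q}\big(L(\T_k,\w^k)+P(\w^k)\big).
\]
Take the infimum over all $(\T_k,\w^k)$, then over $\bt$ using \eqref{eq:holder}, and then over chains. This gives $D_{P^\sharp}\le\rho^q$.

\textit{Step 2: Expand one plan into a chain.}
Fix a coupling $\T$ of $\X$ and $\Y$, and a representation $\w=M_\bt(\w^1,\dots,\w^N)$. For each $r$, choose $(\theta_r^1,\dots,\theta_r^N)\in\Delta^{N-1}$ that attains the minimum defining \eqref{eq:mean}, so that
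\[
\sum_kt_k^{1-q}(1-w_r^k)(\theta_r^k)^q=1-w_r .
\]
Let $\X_k=\Z(t_1+\dots+t_k,\ \theta^1+\dots+\theta^k)$. Then $\X_0=\X$ and $\X_N=\Y$. The intermediate objects are well defined because every $t_k$ is positive. By \eqref{eq:interp},
\[
D_P(\X_{k-1},\X_k)\le(1-\alpha)\sum_r(1-w_r^k)(\theta^k_r)^qs_r(\T)+\alpha\,t_k^q\,\GW(\T)+P(\w^k).
\]
Multiply by $t_k^{1-q}$ and sum over $k$. By \eqref{eq:holder},
\[
\rho(\X,\Y)^q\le\sum_kt_k^{1-q}D_P(\X_{k-1},\X_k)\le L(\T,\w)+\sum_kt_k^{1-q}P(\w^k).
\]
The infimum over representations of $\w$, and then over $(\T,\w)$, gives $\rho^q\le D_{P^\sharp}$. \qed

\subsection{Proof of Corollary~\ref{cor:simplex}: Repairing the Simplex}
In both simplex modes, $\W$ contains the indicator vectors of a partition of the features. Every mean of all these vectors equals $\one$. So $P^\sharp(\one)=0$ and $D_{P^\sharp}=\alpha\,\GW^\star$.

The cost $L$ is affine in $\w$. Hence $\eta\Delta^{d-1}$ defines the same distance, and the same envelope, as its vertex set $\mathcal V=\{\eta\e_1,\dots,\eta\e_d\}$. By \eqref{eq:odds}, the means of points of $\mathcal V$ are exactly the vectors whose odds lie in $B\Delta^{d-1}$. Thus $(\iota_{\mathcal V})^\sharp=\iota_{\mathcal O_B}$.

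The set $\mathcal O_B\subseteq[0,1)^d$ is compact and $\omega(\mathcal O_B)$ is convex. Theorems~\ref{thm:constraint} and~\ref{thm:geodesic} show that it gives a geodesic metric. The bounds hold because $(1+B)^{1-q}\le1-w_r\le1$ on $\mathcal O_B$. \qed

\section{Additional Details for the Weight Update}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
Put $v_r=1+\omega(w_r)$, so that $1-w_r=v_r^{1-q}$. We must minimize $\sum_rs_rv_r^{1-q}$ subject to $v_r\ge1$ and $\sum_r(v_r-1)=B$.

On $[1,\infty)$, the function $v\mapsto s_rv^{1-q}+(q-1)\zeta v$ has derivative $(q-1)(\zeta-s_rv^{-q})$. Since $\zeta>0$, its unique minimizer is $v_r^\star=\max\{1,(s_r/\zeta)^{1/q}\}$. By the definition of $\zeta$,
\[
\sum_r(v^\star_r-1)=\max_{0\le k\le d}\Big(\zeta^{-1/q}\sum_{j\le k}s_{(j)}^{1/q}-k\Big)=B .
\]
So $\mathbf v^\star$ is feasible. The added term $(q-1)\zeta\sum_rv_r$ is constant on the feasible set, and $\mathbf v^\star$ is therefore the unique constrained minimizer. Substituting $w^\star_r=1-(v_r^\star)^{1-q}$ gives the formula.
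\end{proof}

\end{document}
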